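# How Much of the Sample Does a PAC-Bayes Prior with Small Covers Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Kale, Karp and Mohri showed that a PAC-Bayes prior may depend on all $m$ training points if the priors arising within any $2m$ points have a small cover. We ask whether such a prior can be replaced by one that ignores $w$ randomly held-out points. Let the domain $\mathcal Z$ and the hypothesis set be finite, let the priors be order-invariant, and put $b=\log|\mathcal Z|\ge\log m$ and $t=\log(m/w)$. The trivial replacement adds $wb$ to the complexity term. We show that, on every sample, it suffices to multiply that term by $O(b/t)$ and add $O(1+wb\,e^{-\Omega(t^2/b)})$. The improvement thus starts at a hold-out fraction $\exp(-\Theta(\sqrt b))$, and this threshold is optimal over worst-case samples when $8\log m\le b\le m$. We also give two separations for i.i.d. samples. With $b=O(\log^2m)$, splitting can be polynomially worse for a given posterior. With $b=O(m)$, it can fail for all posteriors while the covering bound certifies risk $O(\sqrt{\log m/m})$.

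## 1 Introduction

A PAC-Bayes bound is informative only when the prior is close to the posterior, so it is natural to learn the prior from the data. The standard method is sample splitting: the prior sees part of the sample, and the bound is evaluated on the rest. Awasthi et al. [2020, Theorem 1] gave a different method. Their prior $P_S$ sees the whole sample $S$, and the bound pays for the covering number of $\{P_S:S\subseteq U\}$, where $U$ is a worst-case supersample.

Is this more powerful than splitting? A small cover means that the prior can be guessed from the sample mixed with *extra* points. Splitting requires it to be guessed with some points *missing*. If the missing points could be replaced by fresh draws, the two conditions would be closely related. But a split prior has neither extra data nor knowledge of the distribution.

We show that the answer depends on the description length $b=\log|\mathcal Z|$ of one example, although neither bound mentions it.

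- **Covers imply splitting.** The cost of holding out points drops far below its trivial value once the hold-out fraction is below $\exp(-C\sqrt b)$ (Theorem 1). In particular, for $b=o(\log^2m/\log\log m)$, splitting gives a vanishing deviation term whenever the covering bound gives a polynomially small one.
- **The threshold is optimal on worst-case samples.** For $8\log m\le b\le m$, there are families with covers of size $3m^2$ for which every hold-out fraction above $\exp(-\sqrt b/12)$ has the trivial cost, up to a factor of four (Theorem 3).
- **Covers are stronger on i.i.d. data.** With $b=O(\log^2m)$, splitting can give a posterior the rate $m^{-3/8}$ where covers give it $\sqrt{\log m/m}$ (Theorem 4). On unrestricted domains, exact covers of size $N\le m^2$ permit a hold-out fraction $1/N$, and in general no fraction above $1/(N-1)$ (Theorems 2 and 5).

**Related work.** Split priors were developed by Ambroladze et al. [2006] and used with random splits by Negrea et al. [2019]. Dziugaite et al. [2021] showed that they can beat even distribution-dependent priors. The covering bound builds on the transductive analysis of Foster et al. [2019] and is related to the conditional mutual information of Steinke and Zakynthinou [2020]. These works derive generalization from one of the two conditions. We know of no earlier conversion of supersample covers into split priors.

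Our upper bound combines two known ideas. One is that conditioning reduces correlations [Montanari, 2008; Raghavendra and Tan, 2012]. The other is the planting and resampling used to prove the spread lemma [Alweiss et al., 2021; Tao, 2020; Mossel et al., 2022]. We have no spread assumption, so the decoys must be manufactured from the visible sample at a suitable scale. The ingredients of the lower bounds are credited in Section 4.

## 2 Preliminaries

The domain $\mathcal Z$ and hypothesis set $\mathcal H$ are finite, and no bound depends on $|\mathcal H|$. The loss satisfies $L(h,z)\in[0,1]$. A sample $S$ is a multiset of $m$ points, and $+$ denotes multiset union. For $Q\in\Delta(\mathcal H)$, let $R(Q)$ and $\widehat R_S(Q)$ be its expected and empirical losses. We write $\mathsf D$ for relative entropy and $b=\log|\mathcal Z|$.

**Covered priors.** A family $(P_S)$ is *$d$-covered* if, for every multiset $U$ of at most $2m$ points, some $\bar P_U\in\Delta(\mathcal H)$ satisfies $P_S\le e^d\bar P_U$ for all $S\subseteq U$. Averaging the elements of a cover shows that this holds with $d=\alpha+\log\mathcal N(\alpha,m,m,\mathsf D_\infty)$, in the notation of Awasthi et al. For this $d$, their bound states that with probability $1-\delta$, for all $Q$,

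$$R(Q)\le\widehat R_S(Q)+O\left(\sqrt{\frac{\mathsf D(Q\|P_S)+d+\log(2/\delta)}{m}}\right).\tag{1}$$

A family is *$N$-valued* if every such $U$ gives at most $N$ distinct priors. It is then $(\log N)$-covered, with $\alpha=0$.

**Split priors.** A split prior $\Pi$ assigns $\Pi_T\in\Delta(\mathcal H)$ to each multiset $T$ of $m-w$ points, where $1\le w<m$. For a uniformly random set $W$ of $w$ sample positions, define

$$\mathsf K_w(Q,S)=\mathbb E_W\big[\mathsf D(Q\|\Pi_{S\setminus W})\big].$$

The standard PAC-Bayes argument [Maurer, 2004], averaged over $W$, gives with probability $1-\delta$, for all $Q$,

$$R(Q)\le\widehat R_S(Q)+\sqrt{\frac{\mathsf K_w(Q,S)+\log((w+1)/\delta)}{2w}}.\tag{2}$$

Guessing the missing points uniformly achieves $\mathsf K_w(Q,S)\le\mathsf D(Q\|P_S)+wb$. We call $wb$ the *trivial cost*. It is too large to be useful in (2).

## 3 From covers to splitting

Our main result holds for every sample and every posterior, and the split prior does not depend on the data distribution.

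**Theorem 1.** *Let $(P_S)$ be $d$-covered, let $|\mathcal Z|\ge m$, and set $t=\log(m/w)$. There is a split prior such that, for all $S$ and $Q$,*

$$\mathsf K_w(Q,S)\le\frac{73\,b}{t}\big(\mathsf D(Q\|P_S)+d\big)+16\,wb\,2^{-t^2/(146b)}+1.$$

For example, fix $\gamma\in(0,1/2)$ and $\delta$, take $w=\lfloor m^{1-\gamma}\rfloor$, and suppose $\mathsf D(Q\|P_S)+d\le m^{1-2\gamma}$. The deviation term in (2) then tends to zero if $b=o(\log^2m/\log\log m)$. It is polynomially small if $|\mathcal Z|$ is polynomial in $m$.

The theorem follows by a minimax argument from an information inequality. Write $X_{>k}=(X_{k+1},\dots,X_m)$.

**Lemma 1.** *Under the assumptions of Theorem 1, let $(X,h)$ be a random element of $\mathcal Z^m\times\mathcal H$ whose law is invariant under permutations of the coordinates of $X$. Put $B=d+\mathbb E[\mathsf D(\mathrm{law}(h\mid X)\|P_X)]$. Then*

$$I(h;X\mid X_{>w})\le\frac{73\,b}{t}B+16\,wb\,2^{-t^2/(146b)}.$$

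To prove it, we first hide many more than $w$ points. Since a point has entropy at most $b$, there is a window size at which the hidden points are only weakly dependent. Decoys drawn from their conditional marginal can then substitute for half of them. Repeating this on smaller windows leaves few hidden points that must be described explicitly.

For exact covers, a much smaller hold-out set is available regardless of $b$.

**Theorem 2.** *If $(P_S)$ is $N$-valued and $w\le m/N$, some split prior satisfies $\mathsf K_w(Q,S)\le\mathsf D(Q\|P_S)+\log N$ for all $S$ and $Q$.*

The proofs are in Appendix A.

## 4 Limits of splitting

The families in this section consist of point masses and are $O(m^2)$-valued. Thus, at fixed confidence, (1) gives the posterior $Q=P_S$ a deviation term $O(\sqrt{\log m/m})$. The proofs are in Appendix B.

### 4.1 Worst-case samples

**Theorem 3.** *Let $m$ be sufficiently large and $8\log m\le b\le m$. There are a hypothesis set and a $3m^2$-valued family such that, for every $w\ge me^{-\sqrt b/12}$ and every split prior, some sample satisfies $\mathsf K_w(P_S,S)\ge wb/4$.*

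The second term of Theorem 1 becomes an arbitrarily small fraction of $wb$ when $t\ge C\sqrt b$ for large $C$. The two theorems therefore locate the transition at $t=\Theta(\sqrt b)$. If $144\log^2m\le b\le m$, Theorem 3 applies even to $w=1$.

The construction uses a tree of hash constraints, in the spirit of Merkle [1987] and of the recursive list recovery of Ngo et al. [2011]. Each level applies the following form of random list pruning; compare Guruswami [2011].

**Lemma 2.** *Let $\lambda,\Lambda$ be positive integers. Given at most $e^\lambda$ subsets of a finite set, each of size at most $\Lambda$, the set can be partitioned into at most $3\Lambda^2$ classes so that each given subset meets each class in at most $\lambda$ elements.*

### 4.2 Independent samples

The samples in Theorem 3 are not typical of an i.i.d. distribution. The next two results concern typical samples. The first combines Lemma 2 with recursive secret sharing [Shamir, 1979; Benaloh and Leichter, 1988] and threshold amplification [Valiant, 1984].

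**Theorem 4.** *For all large $m$, there are a domain with $b=O(\log^2m)$ and an $m^2$-valued family with the following property. For every $w\ge m^{3/4}$ and every split prior, there is a distribution $\mathcal D$ such that $\mathsf K_w(P_S,S)\ge m^{1/4}$ with probability $1-o(1)$ over $S\sim\mathcal D^m$.*

For this posterior, every choice of $w$ thus leaves a deviation term $\Omega(m^{-3/8})$ in (2).

The last result applies to all posteriors. It uses the deletion method of Brown et al. [1973]. Its threshold parallels the generalized Singleton bound for list decoding [Shangguan and Tamo, 2020].

**Theorem 5.** *Let $\Sigma$ be a finite label set with $|\Sigma|\ge2$, let $\mathcal Z=[m^3]\times\Sigma$, and let $\mathcal H$ contain all classifiers, with zero-one loss. For $2\le N\le m^2$, there is an $N$-valued family with the following property. For every $w$ and every split prior, there is a distribution $\mathcal D$ such that, with probability at least $1-2/m$, we have $\widehat R_S(P_S)=0$ and, for all $Q$,*

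$$\mathsf K_w(Q,S)\ge\left(w\big(1-\widehat R_S(Q)\big)-\frac{m}{N-1}\right)\log|\Sigma|-C\left(m+\frac{m\log m}{N-1}\right),$$

*where $C$ is an absolute constant.*

Letting $|\Sigma|$ grow shows that Theorem 2 has no domain-independent extension to $w>m/(N-1)$.

Now take $m\ge5$, $N=4m+1$, and $\log|\Sigma|$ a sufficiently large multiple of $m$. Every $Q$ with $\widehat R_S(Q)\le1/2$ has $\mathsf K_w(Q,S)\ge2w$. Hence the right side of (2) is at least $1/2$ for every posterior, while (1) certifies risk $O(\sqrt{\log m/m})$.

## 5 Conclusion

Covered priors can be replaced by split priors when examples are short, and can require every training point when examples are long. For worst-case samples, we determined the hold-out threshold up to the constant in its exponent.

Three questions remain open. The description length at which (2) stops being nontrivial on all samples is determined only up to roughly a factor $\log\log m$. For i.i.d. samples, Theorems 4 and 5 do not match Theorem 1. Finally, our conversion is not computationally efficient.

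## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

Restrict to split priors with $\Pi_T(h)\ge1/(2|\mathcal H|)$. They form a compact convex set. Each pair $(S,Q)$ with $\mathsf D(Q\|P_S)<\infty$ imposes a continuous convex constraint on this set. By compactness and the minimax theorem, it suffices to satisfy the constraint on average under any finitely supported distribution of such pairs.

Draw $(S,Q)$ from this distribution, draw $h\sim Q$, and let $X$ be a random ordering of $S$. Write

$$\mathbb E[\mathsf D(Q\|P_S)]=D_1+D_2,$$

where $D_1=\mathbb E[\mathsf D(\mathrm{law}(h\mid X)\|P_X)]$ and $D_2=H(h\mid X)-\mathbb E[H(Q)]\ge0$.

Let $\Pi_T$ be the equal mixture of the uniform distribution and $\mathrm{law}(h\mid X_{>w}=T)$, with the latter chosen arbitrarily on null events. By exchangeability, it does not depend on the order of $T$, and

$$\mathbb E[\mathsf K_w(Q,S)]\le\log2+H(h\mid X_{>w})-\mathbb E[H(Q)]=\log2+I(h;X\mid X_{>w})+D_2.$$

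Apply Lemma 1 with $B=d+D_1$, and absorb $D_2$ using $b\ge t$. ∎

### A.2 Proof of Lemma 1

Assume $B<\infty$. A *state of width $\ell$* is a triple $(V,A,X')$, defined jointly with $(X,h)$, with three properties:

1. $V$ determines $X_{>\ell}$ and a multiset $G$ of decoy points. It is conditionally independent of $(X,h)$ given $X_{>\ell}$.
2. $A\subseteq[\ell]$, and the law of $\big(V,h,(X_i,1_{i\in A})_{i\le\ell}\big)$ is invariant under permutations of $[\ell]$.
3. $X'\subseteq X_{>\ell}+G+X_A$, and $(X',h)$ has the same law as $(X,h)$, with samples viewed as multisets.

The *density* of the state is $\mathbb P[1\in A]$. A state can be narrowed to any width $k\le\ell$, without changing its density or decoys, by taking $V_k=(V,X_{>k})$ and $A\cap[k]$.

The cover enters only through the following observation. Suppose a random variable $O$ determines a multiset $U\supseteq X'$ of size at most $2m$. Then

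$$\begin{aligned}
H(h\mid O)&\le\mathbb E\log\frac1{\bar P_U(h)}&&\text{(Gibbs' inequality)}\\
&\le d+\mathbb E\log\frac1{P_{X'}(h)}&&\text{(covering)}\\
&=H(h\mid X)+B.&&\text{(property 3)}
\end{aligned}\tag{3}$$

Put $\eta(\theta)=\theta\log(e/\theta)$ and $\psi(\theta)=b\theta+\eta(\theta)$. Both increase on $[0,1]$, and $\eta$ bounds the binary entropy. Define $Y_i=X_i$ for $i\in A$, and $Y_i=*$ otherwise. If the density is at most $\theta$, then $H(Y_i)\le\psi(\theta)$.

**Lemma 3.** *Suppose a state has width $\ell$, density at most $\theta\le1$, and at most $g$ decoys. Let $1\le\ell'<\ell$ and $r>4e$ be integers with $g+(r-1)\ell\le m$. Then there is a state of width $\ell'$, with at most $g+(r-1)\ell$ decoys, whose density is at most*

$$\frac\theta4+\frac{\psi(\theta)/\log(\ell/\ell')+3\eta(\theta)+B/\ell'}{\log(r/(4e))}.$$

We first finish the proof of Lemma 1. The trivial bound $I(h;X\mid X_{>w})\le wb$ suffices if $t<500$, since then $t^2/b\le t<500$. It also suffices if $\theta_*:=36B/(wt)\ge1$. Otherwise, set

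$$K=\lceil e^{72b/t}\rceil,\quad J=\left\lfloor\frac{t}{2\log K}\right\rfloor,\quad\ell_j=wK^{J-j},\quad r=\lceil e^{t/2}/2\rceil.$$

Since $b\ge t$, we have $t^2/(146b)-1\le J\le t/144$. Also $\ell_0\le me^{-t/2}$, so $(r-1)\sum_j\ell_j\le m$. Finally, $\log(r/(4e))\ge t/3$.

We construct states of width $\ell_j$ and density at most $\theta_j=\max\{2^{-j},\theta_*\}$ for $0\le j\le J$. Start with $V=X_{>\ell_0}$, no decoys, $A=[\ell_0]$ and $X'=X$. For the induction step, $\log(e/\theta_j)\le1+J\le t/108$. Hence $\psi(\theta_j)\le2b\theta_j$, and each of the three terms in the numerator of Lemma 3 is at most $\theta_jt/36$. The next density is therefore at most $\theta_j/2\le\theta_{j+1}$.

The last state has width $w$, and $(V,Y_1,\dots,Y_w)$ determines a multiset of size at most $2m$ containing $X'$. By property 1 and (3),

$$H(h\mid X_{>w})=H(h\mid V)\le w\psi(\theta_J)+H(h\mid X)+B.$$

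Thus $I(h;X\mid X_{>w})\le B+2wb(\theta_*+2^{-J})$, which gives the claim. ∎

### A.3 Proof of Lemma 3

**Choosing a window.** For $k\le\ell$, let $e_k=H(Y_1\mid V_k)\in[0,\psi(\theta)]$ and $\bar e_k=\frac1k\sum_{j\le k}e_j$. Then

$$\sum_{k=\ell'+1}^{\ell}\frac{e_k-\bar e_k}{k-1}=\bar e_\ell-\bar e_{\ell'}\le\psi(\theta).$$

Hence some $k\in(\ell',\ell]$ has $e_k-\bar e_k\le\psi(\theta)/\log(\ell/\ell')$. Fix this $k$. Write $Y=(Y_i)_{i\le k}$ and $a=(1_{i\in A})_{i\le k}$, so that $H(a)\le k\eta(\theta)$.

The pair $(V_j,a)$ determines $V_k$ and $Y_{j+1},\dots,Y_k$, and $H(Y_j\mid V_j)=e_j$ by exchangeability. Consequently,

$$\begin{aligned}
H(Y\mid V_k)&\ge\sum_{j\le k}H(Y_j\mid V_j,a)&&\text{(chain rule)}\\
&\ge\sum_{j\le k}\big[e_j-I(X_j;a\mid V_j)-H(a_j)\big]&&\text{($X_j,a_j$ determine $Y_j$)}\\
&\ge k\bar e_k-2k\eta(\theta).
\end{aligned}\tag{4}$$

The last step uses $\sum_jI(X_j;a\mid V_j)=I(X_{\le k};a\mid V_k)\le H(a)$.

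**Planting.** Given all the variables so far, draw a $k\times(r-1)$ array $\Gamma$ with independent entries from $\mathrm{law}(Y_1\mid V_k)$. Independently, draw $\sigma$ uniformly from $[r]^k$. Insert $Y_i$ at position $\sigma_i$ of row $i$, obtaining a $k\times r$ array $M$.

Every entry of $M$ has entropy $e_k$ given $V_k$. By (4),

$$\begin{aligned}
I(\sigma;M\mid V_k)&\le kre_k-\big[k(r-1)e_k+H(Y\mid V_k)\big]\\
&\le k(e_k-\bar e_k)+2k\eta(\theta).
\end{aligned}$$

The multiset formed by $X_{>k}$, $G$ and the entries of $M$ other than $*$ contains $X'$ and has size at most $2m$. So (3) gives $H(h\mid V_k,M)\le H(h\mid X)+B$. On the other hand,

$$H(h\mid V_k,M,\sigma)=H(h\mid V_k,Y)\ge H(h\mid V_k,X,a)\ge H(h\mid X)-k\eta(\theta).$$

With $O=(V_k,M,h)$, these estimates yield

$$I(\sigma;O)\le k(e_k-\bar e_k)+3k\eta(\theta)+B.\tag{5}$$

**Resampling.** Draw a fresh copy $(\tilde\sigma,\tilde X')$ from the law of $(\sigma,X')$ given $O$. Let $G^+$ consist of $G$ and the entries of $\Gamma$ other than $*$, as an *unordered* multiset. Define

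$$V^+=(V_k,G^+),\qquad A^+=\{i\in A\cap[k]:\tilde\sigma_i=\sigma_i\}.$$

We check that $(V^+,A^+,\tilde X')$ is a state of width $k$. Property 1 holds because $\Gamma$ is generated from $V_k$. Property 2 holds because the construction treats the rows symmetrically, and permuting them does not change $V^+$.

For property 3, $(O,\tilde\sigma,\tilde X')$ has the same law as $(O,\sigma,X')$. So $(\tilde X',h)$ has the required law, and $\tilde X'$ is contained in the multiset formed by $X_{>k}$, $G$ and the entries $M_{i,\tilde\sigma_i}\ne*$. Each such entry either comes from $\Gamma$ or is $X_i$ with $i\in A^+$.

**Bounding the density.** Let $\rho_i$ be the law of $\sigma_i$ given $O$. Then

$$\mathbb P[i\in A^+]=\mathbb E\sum_{s:\,M_{is}\ne*}\rho_i(s)^2\le\frac\theta4+\mathbb E\sum_{s:\,\rho_i(s)>1/4}\rho_i(s).$$

In the expansion

$$\mathsf D(\rho_i\|\mathrm{unif})=\sum_s\big[\rho_i(s)\log(r\rho_i(s))-\rho_i(s)+1/r\big],$$

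every term is nonnegative. A term with $\rho_i(s)>1/4$ is at least $\rho_i(s)\log(r/(4e))$. Since the $\sigma_i$ are independent,

$$\sum_i\mathbb E[\mathsf D(\rho_i\|\mathrm{unif})]=\sum_iI(\sigma_i;O)\le I(\sigma;O).$$

Average over $i$, apply (5), and narrow the state to width $\ell'$. ∎

### A.4 Proof of Theorem 2

Fix $T$ of size $m-w$. Any $N+1$ completions of $T$ fit in a multiset of size $m+Nw\le2m$. Hence the completions of $T$ give at most $N$ distinct priors. Let $\Pi_T$ be the average of these priors. Then $P_S\le N\Pi_{S\setminus W}$ for all $S$ and $W$. ∎

## B Proofs of results in Section 4

### B.1 Proof of Lemma 2

Assign classes independently and uniformly. A given subset has $\lambda+1$ elements in one class with probability at most $\Lambda^{\lambda+1}(3\Lambda^2)^{-\lambda}\le3^{-\lambda}$. A union bound gives failure probability at most $(e/3)^\lambda<1$. ∎

### B.2 Proof of Theorem 3

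Embed $[m]\times\Sigma$ in $\mathcal Z$, where $|\Sigma|=\lfloor|\mathcal Z|/m\rfloor$, so that $\log|\Sigma|\ge3b/4$. Identify a word $x\in\Sigma^I$ with the set $\{(i,x_i):i\in I\}$. Put $K=\min\{m,\lfloor e^{\sqrt b/11}\rfloor\}$. For large $m$, we have $K\ge b$, and every $w$ in the statement is at least $w_0=\lceil m/K\rceil$.

**Short intervals.** We claim that every nonempty interval $I$ of length at most $2^j$ carries a random word $X_I$ such that:

- every set of at most $K^2$ points contains at most $K^3$ words in its support;
- $\sum_{i\in I}H(X_i\mid X_{I\setminus i})\ge|I|(3b/4-13j\log K)$.

For a singleton, take a uniform symbol. Otherwise, split $I$ into two intervals of length at most $2^{j-1}$ and concatenate independent words on them. There are at most $|\mathcal Z|^{K^2}\le e^{K^3}$ nonempty sets of at most $K^2$ points, and each contains at most $K^6$ concatenations. Lemma 2 gives at most $3K^{12}\le K^{13}$ classes, each with the first property. Conditioning on the class lowers each entropy by at most $13\log K$ on average, so some class also has the second property.

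Take $j=\lceil\log_2K\rceil\le2\log K$. Since $26\log^2K\le b/4$, every interval of length at most $K$ has an entropy sum of at least $|I|b/2$.

**The full sample.** Divide $[m]$ into at most $2m/K$ such intervals, and let $X$ concatenate independent words on them. For a random $W$ of size $w_0$,

$$H(X\mid W,X_{-W})\ge\frac{w_0}{m}\sum_iH(X_i\mid X_{-i})\ge\frac{w_0b}{2}.$$

Suppose $|U|\le2m$ and $U$ has $u$ points over a given interval. The logarithm of its word count there is at most $3\log K$ if $u\le K^2$, and at most $K\log u\le2(u/K)\log K$ otherwise. Thus $U$ contains at most $\exp(10(m/K)\log K)$ full words.

Apply Lemma 2 with $\lambda=\lceil2mb\rceil$. The logarithm of the number of classes is at most $21w_0\log K\le w_0b/4$. So conditioning $X$ on some class $\mathcal C$ leaves $H(X\mid W,X_{-W})\ge w_0b/4$. By the chain rule in a random order, $H(X\mid W,X_{-W})/|W|$ is nondecreasing in $|W|$. The entropy is therefore at least $wb/4$ for all $w\ge w_0$.

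Let $\mathcal H=\mathcal C\cup\{h_0\}$. Let $P_S$ be the point mass at $S$ if $S\in\mathcal C$, and at $h_0$ otherwise. This family is $3m^2$-valued. For every split prior,

$$\mathbb E[\mathsf K_w(P_X,X)]=\mathbb E\log\frac1{\Pi_{X\setminus W}(X)}\ge H(X\mid W,X_{-W})\ge\frac{wb}4.\qquad∎$$

### B.3 Proof of Theorem 4

Take $g=\lfloor m/3^J\rfloor$ complete ternary trees of height $J=\lfloor0.7\log_3m\rfloor$. Put $a=\lceil9\log_2m\rceil$. For $0\le j\le J$, let $\mathbb F_j$ be a field of size $2^{(J+1-j)a}$. The domain consists of the pairs (leaf, element of $\mathbb F_0$) and one dummy point, so $b=O(\log^2m)$. Set $\lambda=m^2-1$. For large $m$, we have $m|\mathcal Z|^{2m}\le e^\lambda$.

**Sharing and decoding.** We will choose injections $\iota_j:\mathbb F_j\to\mathbb F_{j-1}$. A node of height $j$ with secret $s\in\mathbb F_j$ draws a random affine function over $\mathbb F_{j-1}$ with constant term $\iota_j(s)$. Its children receive the values at three fixed distinct nonzero arguments. One share is independent of $s$, and any two determine it.

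A multiset $U$ of at most $2m$ points defines a list at every node. At a leaf, the list consists of the values recorded in $U$. At height $j$, it consists of all $s$ for which $\iota_j(s)$ is obtained by interpolating list entries of two different children. The lists grow with $U$.

Suppose that all lists at height $j-1$ have size at most $\lambda$, as they do at the leaves. Then each choice of node and $U$ gives at most $3\lambda^2$ interpolated values. Lemma 2 partitions $\mathbb F_{j-1}$ into at most $27\lambda^4\le m^9$ classes. Choose $\iota_j$ with image in the largest class. All lists at height $j$ then have size at most $\lambda$.

Apply Lemma 2 once more, to the products of the root lists. This gives $\mathcal C\subseteq\mathbb F_J^g$ with $|\mathcal C|\ge m^{9g}/(3m^{4g})\ge m^{4g}$ that meets every such product in at most $\lambda$ words. Let $P_S$ be the point mass at the first word of $\mathcal C$ in the product for $S$, or at a default hypothesis if there is none. This family is $m^2$-valued.

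**The distribution.** Draw $c$ uniformly from $\mathcal C$ and share its coordinates down the trees. Put $p=m^{-1/4}$. Let $\mathcal D$ give mass $(\log2)/(m(1-p/2))$ to each leaf paired with its share, and the remaining mass to the dummy point.

Call a leaf *open* if it is sampled, and an internal node open if at least two of its children are. By induction, an open node's list is exactly its secret. Also by induction, the shares observed below a closed node are independent of its secret: they depend on the share of at most one child.

In a Poisson sample, leaves are open independently. Their log-odds of being open are $\Omega(p)$ at mean sample size $m(1-p/4)$, and $-\Omega(p)$ at mean sample size $m(1-3p/4)$. Majority of three maps odds $o$ to $(o^3+3o^2)/(1+3o)$. For $o\ge1$ this is at least $o^{3/2}$, because $(\sqrt o-1)^3\ge0$. For $o\le1$ the reverse inequality holds.

Since $(3/2)^Jp=\Omega(m^{0.008})$, with probability $1-o(1)$ all roots are open at the first Poisson size and none is open at the second. Since $pm\gg\sqrt m$, Poisson concentration and monotonicity transfer these statements to $m$ draws and to at most $m(1-p)$ draws, respectively.

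Thus, with probability $1-o(1)$, $P_S$ is the point mass at $c$, while all roots are closed in $S\setminus W$. Conditional on the latter event, $c$ is uniform and independent of $S\setminus W$. By Markov's inequality, $\Pi_{S\setminus W}(c)\le|\mathcal C|^{-1/2}$ with probability $1-o(1)$. A second application shows that, with probability $1-o(1)$ over $(\mathcal D,S)$, this holds for at least half of the sets $W$. In that case,

$$\mathsf K_w(P_S,S)\ge\tfrac14\log|\mathcal C|\ge m^{1/4}.$$

Fix $\mathcal D$ by averaging. ∎

### B.4 Proof of Theorem 5

Write $s=m^3$, $q=|\Sigma|$, and

$$K_0=(q/4)^m\big(2\cdot4^ms^{2m}q^m\big)^{-1/(N-1)}.$$

Draw $K=\max\{1,\lfloor K_0\rfloor\}$ independent uniform functions $[s]\to\Sigma$. Call $N$ distinct indices *bad* if some $U\in\mathcal Z^{2m}$ contains $m$ distinct points from the graph of each corresponding function. If $K=1$, there are no bad sets. Otherwise, their expected number is at most

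$$(sq)^{2m}\big(K4^mq^{-m}\big)^N\le K/2.$$

Fix an outcome with at most $K/2$ bad sets and delete one index from each. At least $K_0/4$ indices remain.

If $S$ has distinct inputs and agrees with a remaining function, let $P_S$ be the point mass at the first such function. Otherwise use a fixed default. This family is $N$-valued.

Choose a remaining index uniformly, and let $\mathcal D$ be uniform on the graph of its function. With probability at least $1-1/m$, the sample inputs are distinct, and then $\widehat R_S(P_S)=0$. Condition on these inputs. Each labeling agrees with fewer than $N$ remaining functions. Hence the law of the labels has density at most $4Nq^m/K_0$ relative to uniform labels.

Let $c(h,W)$ count the points of $W$ that $h$ classifies correctly, and put

$$\Phi(S)=\mathbb E_W\,\mathbb E_{h\sim\Pi_{S\setminus W}}\big[q^{c(h,W)}\big].$$

Under uniform labels, the labels in $W$ are independent of $h$, so $\mathbb E[\Phi]\le2^w$. Under the actual law, Markov's inequality therefore gives, with probability at least $1-1/m$,

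$$\log\Phi(S)\le\log\frac{4mN2^wq^m}{K_0}\le\frac{m\log q}{N-1}+C\left(m+\frac{m\log m}{N-1}\right).$$

The Donsker–Varadhan inequality for each $W$, followed by Jensen's inequality, gives for all $Q$

$$w\big(1-\widehat R_S(Q)\big)\log q\le\mathsf K_w(Q,S)+\log\Phi(S).$$

Combine the last two displays and fix $\mathcal D$ by averaging. ∎

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- A. Ambroladze, E. Parrado-Hernández, J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NIPS*, 2006.
- P. Awasthi, S. Kale, S. Karp, M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. *NeurIPS*, 2020.
- J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.
- W. Brown, P. Erdős, V. Sós. Some extremal problems on r-graphs. *New Directions in the Theory of Graphs*, 1973.
- G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, D. Roy. On the role of data in PAC-Bayes bounds. *AISTATS*, 2021.
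- D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.
- V. Guruswami. Linear-algebraic list decoding of folded Reed–Solomon codes. *CCC*, 2011.
- A. Maurer. A note on the PAC Bayesian theorem. Preprint, 2004.
- R. Merkle. A digital signature based on a conventional encryption function. *CRYPTO*, 1987.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.
- H. Ngo, E. Porat, A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. *ICALP*, 2011.
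- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- C. Shangguan, I. Tamo. Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *STOC*, 2020.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- T. Tao. The sunflower lemma via Shannon entropy. Blog post, 2020.
- L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.
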